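# A Simpler Proof of the Klein–Subramanian Bound for Parallel Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein and Subramanian showed that a randomized concurrent-write PRAM can compute single-source distances in $O(\sqrt n\log L\log n\log^* n)$ time and $O(m\sqrt n\log L\log n)$ work. Here the input is a digraph with $n$ nodes and $m$ edges, without isolated nodes or parallel edges, whose lengths are nonnegative integers of sum $L$. We give a simpler proof of the same bounds. Instead of searching rounded copies of the graph, one for each distance scale, we use a single search whose buckets widen as it proceeds. This search also makes it unnecessary to truncate the lengths or to treat zero lengths separately.

## 1. INTRODUCTION

Breadth-first search parallelizes well when shortest paths have few edges. Ullman and Yannakakis [15] removed this restriction by running short searches from a random sample of nodes and combining the results. Klein and Subramanian [10] extended the method to weighted digraphs. The purpose of this paper is to give a simpler proof of their theorem.

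The model is the randomized concurrent-read, concurrent-write PRAM in which an arbitrary writer wins each conflict. Arithmetic on $O(\log n+\log L)$-bit integers takes unit time, and *work* is time multiplied by the number of processors. As usual, the input has no isolated nodes or parallel edges, so $n/2\le m\le n^2$. We read $\log L$ as 1 when $L<2$.

**THEOREM 1.1** (Klein and Subramanian). *Fix $c>0$, and adopt the conventions above. Let $G$ be a digraph with $n$ nodes, $m$ edges, and nonnegative integer lengths of sum $L$. The distances from a given node $s$ to all nodes can be computed, with probability at least $1-n^{-c}$, in $O(\sqrt n\log L\log n\log^* n)$ time on $O(m/\log^* n)$ processors. The work is $O(m\sqrt n\log L\log n)$.*

The proof in [10] has three layers. The first, derived from Gabow's scaling method [7], truncates lengths to their leading bits and reduces the problem to a series of approximate problems. The second solves each of these using all-pairs distances in a graph on the sample, and is justified by a sequence of path transformations. The third obtains the lengths of that graph by rounding and searching at each of logarithmically many scales, with an extra search for zero distances.

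We replace the first and third layers by one search, which uses the true edge lengths and visits each node at most once. Its error has an additive part, but that part is small enough that reweighting still shrinks a bound on the largest distance by a constant factor. We therefore never need a multiplicative approximation, and the machinery for obtaining one disappears. In the second layer, the choice of an extremal node takes the place of the path transformations. The only nonelementary tools we use are general routines for arranging data in arrays, of the kind that [10] takes from [8].

### 1.1. Related Work

The closest earlier argument, and the simplest we know, is that of Forster and Nanongkai [6]. They observed that single-source distances in the graph on the sample suffice if they are followed by Bellman–Ford iterations in $G$. We use their arrangement. Their proof retains the scaling reduction of [10], the scale-by-scale rounding, and a further reduction for zero lengths, and their bounds suppress polylogarithmic factors.

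The idea of shortening the estimates so that they yield valid node prices is from [10]. Searching with buckets is due to Dial [5]. Rounding the keys in Dijkstra's algorithm to a fixed relative precision appears, in a sequential setting, in the work of Matias, Vitter, and Young [11]. Our contribution is to use such a search to dispense with both layers of rounding, and to shorten the analysis accordingly.

Better bounds than those of Theorem 1.1 are now known. For polynomially bounded nonnegative integer lengths, Rozhoň et al. [13] and Cao and Fineman [4] achieve nearly linear work in $n^{1/2+o(1)}$ time, and further improvements appear in [1, 9]. These results rest on recursive hopset constructions and have much longer proofs. We use none of them.

## 2. BACKGROUND AND OVERVIEW

We write $\ell(P)$ for the length of a path $P$ and $d(u,v)$ for the distance from $u$ to $v$. Following [10], the *size* of a path is its number of edges. Let $\sigma(u,v)$ be the least size of a shortest $u$-to-$v$ path, and let $h=\lceil\sqrt n\,\rceil$. We assume that $n$ exceeds a constant depending on $c$, since smaller instances can be solved sequentially.

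First add an edge of length $L+1$ from $s$ to every other node. Finite distances from $s$ are unchanged, and infinite ones become $L+1$. The number of edges at most triples, and we continue to call it $m$.

### 2.1. Prices

Given a *price* $p(v)$ for each node, with $p(s)=0$, to *reweight* is to replace each length $\ell(uv)$ by
$$\ell(uv)+p(u)-p(v).$$
Every $u$-to-$v$ path changes in length by $p(u)-p(v)$. Thus the set of shortest paths is unchanged, and $d(s,v)$ decreases by $p(v)$.

Our algorithm works in phases. Each phase starts with a bound $D$ on the distances from $s$. It finds prices that keep the lengths nonnegative and reduce the bound to $3D/4$. When the distances have fallen to zero, the prices of each node add up to its original distance.

### 2.2. The Sample

Draw $\lceil(c+3)\sqrt n\ln n\rceil$ nodes independently and uniformly. These nodes and $s$ are the *hubs*. Let $S$ be the set of hubs, and let $k=|S|=O(\sqrt n\log n)$.

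Call $S$ *good* if, whenever $v$ is reachable from $u$ and $\sigma(u,v)>h$, some shortest $u$-to-$v$ path of size $\sigma(u,v)$ has a hub among the $h$ nodes following $u$.

**LEMMA 2.1** (Ullman and Yannakakis). *The set $S$ is good with probability at least $1-n^{-c-1}$.*

*Proof.* For each such pair, fix a shortest path of size $\sigma(u,v)$. The $h$ nodes following $u$ are distinct, so each draw misses them with probability $1-h/n\le e^{-1/\sqrt n}$. All draws miss them with probability at most $n^{-c-3}$, and there are at most $n^2$ pairs. ∎

Reweighting preserves goodness, so one sample serves for all phases.

### 2.3. Parallel Routines

We use $\lceil m/\log^* n\rceil$ processors. A *step* is a period of $O(\log^* n)$ time, which suffices for $O(m)$ simultaneous elementary operations. Our goal is therefore $O(\sqrt n\log n\log L)$ steps.

Each of the following problems can be solved in $O(\log^* N)$ time with $O(N)$ work.

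* *Allocation* [2]. Given nonnegative integers $a_1,\dots,a_N$, choose disjoint blocks of consecutive cells, of these sizes, in an array of $O(\sum a_i)$ cells.
* *Semisorting* [2]. Given $N$ items with keys in $\{1,\dots,N\}$, store them in an array of $O(N)$ cells so that the items with any one key occur together, separated only by empty cells.
* *Chaining* [3, 12]. Given an array of $N$ cells, find for each cell the nearest nonempty cell on each side.

The third routine is deterministic. The first two fail with probability at most $N^{-a}$, for any fixed $a$ and all large $N$. We pad their inputs to size at least $m$. All our inputs have size polynomial in $n$, so a call takes $O(1+N/m)$ steps.

## 3. APPROXIMATE DISTANCES FROM ONE SEARCH

Throughout this section, $D$ is a positive integer and the lengths are nonnegative.

### 3.1. The Procedure SEARCH

Let $b=\lceil\log_2(12k)\rceil$ and $\beta=D/2^b$, so that
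$$k\beta\le D/12. \tag{1}$$
Divide each of the intervals $[\beta,2\beta],[2\beta,4\beta],\dots,[D/2,D]$ into $h$ equal parts. Call the endpoints of the parts *levels*, and list them as
$$\beta=r_0<r_1<\dots<r_K=D,\qquad K=bh=O(\sqrt n\log n).$$
For $z\ge\beta$, let $\operatorname{next}(z)$ be the least level strictly greater than $z$, or $D$ if there is none. Since $r_{i+1}\le(1+1/h)r_i$, we have
$$\operatorname{next}(z)\le(1+1/h)z. \tag{2}$$

The search from a node $x$ keeps a bucket for each level and computes a label $t(x,v)$ for each node $v$.

> **SEARCH$(x)$.** Set $t(x,v):=D$ for all $v$, and put $x$ in bucket $\beta$. For $r=r_0,\dots,r_{K-1}$ in turn, *visit* every node $u$ in bucket $r$ whose label is still $D$. To visit $u$, set $t(x,u):=r$ and, for each edge $uv$, put $v$ in bucket $\operatorname{next}(r+\ell(uv))$.

Even an edge of length zero leads to a strictly later bucket. Hence all nodes in a bucket can be visited simultaneously.

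**LEMMA 3.1.** *For every node $v$,*

(a) $t(x,v)\ge\min\{d(x,v),D\}$;

(b) $t(x,v)\le 3(\beta+\ell(P))$ *for every $x$-to-$v$ path $P$ of size at most $h$.*

*Proof.* By induction on the levels, every node put in a bucket $r<D$ is within distance $r$ of $x$. This gives (a).

For (b), we claim that every edge $uw$ satisfies $t(x,w)\le\operatorname{next}(t(x,u)+\ell(uw))$. This is clear if the right side is $D$. Otherwise $u$ was visited and put $w$ in the bucket of that level, so $w$ was visited at that level or earlier. By (2),
$$t(x,w)\le(1+1/h)\bigl(t(x,u)+\ell(uw)\bigr).$$
Applying this along $P$, starting from $t(x,x)=\beta$, gives
$$t(x,v)\le(1+1/h)^h(\beta+\ell(P))\le3(\beta+\ell(P)).\qquad∎$$

### 3.2. Running the Searches in Parallel

**LEMMA 3.2.** *If the routines of Section 2.3 succeed, the searches from all hubs take $O(\sqrt n\log n)$ steps in total and make $O(K)$ calls to those routines.*

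*Proof.* First tabulate the index of $\operatorname{next}(r_i+\ell(e))$ for every edge $e$ and every $i$. This index is monotone in $i$, so one pass through the levels for each edge suffices. The passes take $O(K)$ steps, and initializing the labels takes $O(k)$ steps.

Run the $k$ searches together, with pairs $(x,u)$ as bucket entries. Store each bucket as at most $K$ *pieces*, one for each iteration that contributed to it. A piece is an interval of an array and may contain empty cells. Initially bucket $\beta$ has one piece, holding the pairs $(x,x)$. Iteration $i$ proceeds as follows.

1. Allocate a block for each piece of bucket $r_i$, and copy the pieces into their blocks. Each cell learns its block by chaining to the block's first cell.
2. Among the copies of each entry $(x,u)$ with $t(x,u)=D$, select one by a concurrent write. It sets $t(x,u):=r_i$.
3. As in 1, allocate to each selected entry one cell per edge leaving $u$. Write the new entries in these cells.
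4. Semisort the new entries by bucket index, treating empty cells and padding as entries for the unused bucket $D$. Find the ends of each group by chaining, and record the group as a piece of its bucket.

Let $A_i$ be the total length of the pieces read in iteration $i$, and let $E_i$ be the number of entries created. Since $K\le m$, the iteration takes $O(1+(A_i+E_i)/m)$ steps and produces pieces of total length $O(m+E_i)$. Each search visits a node at most once, so $\sum E_i\le km$. Each piece is read at most once, so $\sum A_i=O((K+k)m)$. The total is $O(K+k)$ steps. ∎

## 4. EXACT DISTANCES BY REPEATED REWEIGHTING

### 4.1. The Procedure PHASE

Suppose that the lengths are nonnegative integers and that $d(s,v)\le D$ for all $v$, where $D$ is a positive integer. A *Bellman–Ford iteration* replaces each label $p(v)$, simultaneously for all $v$, by the minimum of $p(v)$ and the values $p(u)+\ell(uv)$ over all edges $uv$.

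> **PHASE$(D)$.**
>
> 1. Run SEARCH$(x)$ for every hub $x$.
> 2. Form the complete digraph $H$ on $S$ with lengths
> $$\lambda(x,y)=\max\{0,\lceil t(x,y)/3-\beta\rceil\}.$$
> Use Dijkstra's algorithm to find the distance $q(x)$ in $H$ from $s$ to each hub $x$.
> 3. Set $p(x):=q(x)$ for the hubs and $p(v):=\infty$ for the other nodes. Perform $h$ Bellman–Ford iterations in $G$.
> 4. Reweight $G$ with the prices $p$.

In the next two lemmas, $\ell$ and $d$ refer to the lengths at the start of the phase. We first show that $h$ iterations are enough for the prices to converge.

**LEMMA 4.1.** *If $S$ is good, then for every node $v$,*
$$p(v)=\min_{x\in S}\{q(x)+d(x,v)\}. \tag{3}$$

*Proof.* After $h$ iterations, $p(v)$ is the minimum of $q(x)+\ell(P)$ over all hubs $x$ and all $x$-to-$v$ paths $P$ of size at most $h$. The minimum in (3) is finite because $s\in S$. Among the hubs attaining it, choose $x$ with $\sigma(x,v)$ least. It suffices to show that $\sigma(x,v)\le h$.

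Suppose not. Then some shortest $x$-to-$v$ path of size $\sigma(x,v)$ has a hub $y$ among the $h$ nodes following $x$. Lemma 3.1(b) gives $t(x,y)/3-\beta\le d(x,y)$. Since $d(x,y)$ is a nonnegative integer, $\lambda(x,y)\le d(x,y)$. Therefore
$$q(y)+d(y,v)\le q(x)+d(x,y)+d(y,v)=q(x)+d(x,v).$$
So $y$ also attains the minimum. But $\sigma(y,v)<\sigma(x,v)$, a contradiction. ∎

**LEMMA 4.2.** *If $S$ is good, then $p(s)=0$, the new lengths are nonnegative integers, and the new distances from $s$ are at most $3D/4$.*

*Proof.* By (3), the prices are nonnegative integers, $p(s)=0$, and $p(v)\le p(u)+\ell(uv)$ for every edge $uv$. This proves the first two assertions.

Let $\bar d(u,v)=\min\{d(u,v),D\}$. This function obeys the triangle inequality, and Lemma 3.1(a) gives $\lambda(x,y)\ge\bar d(x,y)/3-\beta$. Summing along a shortest path of $H$ with fewer than $k$ edges, we obtain $q(x)\ge\bar d(s,x)/3-k\beta$ for every hub $x$. Now let $x$ attain the minimum in (3). By (1),
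$$p(v)\ge\frac{\bar d(s,x)+\bar d(x,v)}3-k\beta\ge\frac{d(s,v)}3-\frac D{12},$$
where we used $\bar d(s,v)=d(s,v)$. The new distance to $v$ is thus
$$d(s,v)-p(v)\le\frac{2D}3+\frac D{12}=\frac{3D}4.\qquad∎$$

### 4.2. Proof of Theorem 1.1

Choose the hubs and set $D:=L+1$. While $D\ge1$, run PHASE$(D)$ and set $D:=\lfloor3D/4\rfloor$. Finally, output for each node the sum of its prices, replacing the value $L+1$ by $\infty$.

*Correctness.* Suppose that $S$ is good and that the routines of Section 2.3 succeed. By Lemma 4.2 and integrality, $D$ remains a bound on the distances from $s$. After $O(\log L)$ phases these distances are all zero. Each phase lowered the distance to $v$ by exactly the price of $v$, so the output is correct.

The accumulated prices lie between $0$ and $L+1$, so no length exceeds $2L+2$. The levels are integer multiples of $D/(h2^b)$. Hence integers of $O(\log n+\log L)$ bits suffice throughout.

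*Time.* The adjacency arrays and the list of hubs are prepared once, by sorting, in $O(\log^2 n)$ steps. The parts of a phase have the following costs.

* The searches take $O(\sqrt n\log n)$ steps, by Lemma 3.2.
* Forming $H$ takes $O(k)$ steps, and each of the $k$ iterations of Dijkstra's algorithm takes $O(1)$ steps. To find the least of $k$ labels, split them into about $\sqrt k$ groups of about $\sqrt k$, compare all pairs within each group, and then compare all pairs of winners [14]. With concurrent writes this takes a constant number of parallel rounds of $O(k^{3/2})=O(m)$ operations.
* Each of the $h$ Bellman–Ford iterations takes $O(\log n)$ steps, using a balanced binary tree over the edges entering each node.
* Reweighting takes one step.

The total over all phases is $O(\sqrt n\log n\log L)$ steps, as required. We halt the algorithm if a failure causes it to exceed this bound.

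*Probability.* We may assume that $\log L<\sqrt n$. Otherwise we simply run $n$ Bellman–Ford iterations from $s$, which take $O(n\log n)$ steps and so meet the bound deterministically. Under this assumption the algorithm makes $O(n\log n)$ calls to the randomized routines, each of size at least $m\ge n/2$. Taking $a=c+3$, we see that all of them succeed with probability at least $1-n^{-c-1}$. With Lemma 2.1, the probability of any failure is at most $2n^{-c-1}\le n^{-c}$. ∎

## 5. CONCLUSION

We have recovered the time, processor, and probability bounds of Klein and Subramanian using one search per hub in each phase. The first level of the search sets the additive error, the last level cuts off large distances, and the spacing between levels sets the relative error. As in [10], the lengths must be nonnegative integers, and the number of phases grows with $\log L$.
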